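\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\epsilon}
\newcommand{\Stair}{\textsc{Stair}}
\newcommand{\Chal}{\textsc{Challenge}}
\newcommand{\Gate}{\textsc{Gate}}

\title{Optimal Regret in Multi-Armed Bandits Using Constant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that a constant number of words of memory suffices for the three classical regret guarantees in stochastic $K$-armed bandits. Roy Chaudhuri and Kalyanakrishnan obtained regret $O(KM+(K^{3/2}/M)\sqrt{T\log(T/KM)})$ while storing $M\ge2$ arms. Later algorithms come closer to $\sqrt{KT}$, but with constant memory they still lose an unbounded factor, in the worst case as well as in terms of the gaps $\Delta_i$.

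We obtain regret $O(\sqrt{KT})$ at every horizon $T$ while storing a single arm. A second algorithm has regret $O(\sum_{i:\Delta_i>0}\log T/\Delta_i)$ and attains the exact Lai--Robbins constant. This disproves a conjecture of Liau, Price, Song and Yang. A third algorithm keeps the worst-case bound on all instances, and keeps both problem-dependent bounds whenever the optimal arm is unique. All three use $O(1)$ words, and none needs to know the horizon.
\end{abstract}

\section{Introduction}

We study how much regret an experimenter must accept in a stochastic multi-armed bandit when she cannot keep a record of every arm. The standard optimal algorithms store a count and an empirical mean for each arm, which is an obstacle when arms are numerous and memory is scarce.

\citet{RK} gave an algorithm, \textsc{UCB-M}, that stores $M$ of the $K$ arms and does not know the horizon $T$. For $2\le M<K$ and $T>KM^2(M+2)$, their main theorem bounds its regret by
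\begin{equation}\label{eq:old}
O\Big(KM+\frac KM\sqrt{KT\log\frac{T}{KM}}\Big).
\end{equation}
This suggests that regret must be traded against memory. We show that no such trade is needed. We first fix the setting, and then list the results.

\paragraph{Background and Problem Setup.}
There are $K\ge2$ arms. Arm $i$ yields i.i.d.\ rewards in $[0,1]$ with unknown mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and fix an optimal arm $a^*$. Following \citet{AG}, our algorithms replace each reward $x$ by a Bernoulli$(x)$ draw. This preserves the means, so we assume from now on that rewards are Bernoulli.

Logarithms $\log$ and $\ln$ have bases $2$ and $e$. We write $x_+=\max\{x,0\}$, and $x\lesssim y$ when $x\le Cy$ for an absolute constant $C$. The Bernoulli Kullback--Leibler divergence is denoted by $\kl$.

\paragraph{Cumulative Regret Minimisation.}
If $a_t$ is the arm pulled at time $t$, the regret is $R_T^*=\E\sum_{t\le T}\Delta_{a_t}$. The difficulty of an instance is measured by
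\[
H=\sum_{i:\Delta_i>0}\frac1{\Delta_i}
\qquad\text{and}\qquad
\Lambda=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kl(\mu_i,\mu^*)},
\]
where a term with infinite denominator is zero.

\paragraph{RAM Model.}
At time $t$ a word has $O(\log(Kt))$ bits. Memory is everything that an algorithm carries from one pull to the next, including any clock. The \emph{arm memory size} $M$ is the largest number of arms whose statistics are held at once. A discarded arm may be visited again.

\paragraph{Problem Definition.}
We seek algorithms that use $O(1)$ words, are not told $T$, and satisfy the following.
\begin{itemize}
\item[(G1)] $R_T^*\lesssim\sqrt{KT}$ for all $T\ge1$.
\item[(G2)] $R_T^*\lesssim H\ln T$ for all $T\ge K$.
\item[(G3)] $\limsup_{T\to\infty}R_T^*/\ln T\le\Lambda$.
\end{itemize}
Even with unlimited memory, (G1) is the best possible order for $T\ge K$ \citep{ACFS}, and (G3) is the best possible constant for a consistent algorithm on Bernoulli instances \citep{LR}. Guarantee (G2) is that of \textsc{UCB1} \citep{ACF}.

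\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:stair} we give \Stair, which satisfies (G1) with $M=1$. It improves \eqref{eq:old} by a factor of order $(K/M)\sqrt{\log(T/KM)}$ for every $M$. Its number of bits is of optimal order when $T\ge K^2$.
\item In Section~\ref{sec:chal} we give \Chal, which satisfies (G2) and (G3) on every instance with $M=4$. This disproves Conjecture~5.4 of \citet{LPSY}.
\item In Section~\ref{sec:gate} we combine the two into \Gate, with $M=5$. It always satisfies (G1), and it satisfies (G2) and (G3) when the optimal arm is unique.
\end{enumerate}

\section{Related Work}

Bandits with finite memory go back to \citet{Cover} and \citet{CH}, who considered two arms and long-run average reward. \citet{LPSY} gave a finite-time analysis with $O(1)$ words. With $\Delta$ the smallest positive gap, their bound is $O(\sum_i\Delta_i^{-1}\log(\Delta_i/\Delta)\log T)$, and a variant saves a doubly logarithmic factor on some instances. They conjectured that $O(1)$ words force regret
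\[
\Omega\Big(\sum_{i:\Delta_i>0}\frac1{\Delta_i}\cdot\frac{\log(\Delta_i/\Delta)}{\log\log(\Delta_i/\Delta)}\,\log T\Big)
\]
on suitable instances, so that the extra factor cannot be removed. Guarantee (G2) removes it.

The worst-case bound \eqref{eq:old} has been improved in the literature on streaming bandits, where the number of passes over the arms is also limited. \citet{Rathod} and \citet{AKP} reach $\sqrt{KT}$ up to logarithmic factors in $O(\log\log T)$ passes. The strongest bound we know of is due to \citet{HYZ}. For a known horizon $T\ge(K+1)^2$ and constant $M\ge2$, it approaches $O(\sqrt{KT\log^{(M-1)}K})$ as the number of passes grows, where $\log^{(j)}$ is the $j$-fold iterated logarithm. The extra factor becomes constant only when $M$ is about $\log^*K$. \Stair\ removes this factor with $M=1$, and needs neither knowledge of $T$ nor a lower bound on it.

\citet{LZWL} state a lower bound of $\Omega(\sqrt{KT\log\log T})$ for small arm memory and $\log\log T$ passes. \Stair\ makes $O(\log T)$ passes in expectation, and shows that such a bound does not extend to unrestricted passes. More recently, \citet{HLZH} determined, up to logarithmic factors, how many batches are needed for regret $\tilde O(\sqrt{KT})$ under a limit on bits. We know of no earlier algorithm with $O(1)$ words that satisfies any one of (G1)--(G3).

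With unlimited memory, \textsc{Moss} \citep{AB} has the optimal worst-case order and \textsc{KL-UCB} \citep{GC} satisfies (G3). For a known horizon, \citet{MG} obtain both properties, and \citet{Lat} obtains all three for Gaussian rewards.

\section{Key Intuitions}

\paragraph{Testing a level.}
Selecting the best of $K$ empirical means invites a union bound over the arms. We can instead ask whether $\mu^*$ exceeds a level $\theta$. We play each arm until its total reward falls a fixed amount short of $\theta$ per pull. If this takes long overall, then the average reward was nearly $\theta$, whichever arms produced it. The same shortfall bounds the regret of asking.

Playing arms against an aspiration level appears in \citet{LH}. We move the level by the up-and-down method of \citet{DM}, and shorten the step at reversals as in \citet{Kesten}.

\paragraph{Accumulating evidence without storing it.}
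\citet{LPSY} scan the arms repeatedly against a benchmark, and pay for confidence $1-1/\mathrm{poly}(T)$ in every scan. We keep their outline but use much weaker tests. Suppose that sample sizes grow by a factor $g_r$ after scan $r$, and that a test in this scan errs with probability about $1/g_r$. For a poor leader to persist, the optimal arm must be rejected in \emph{every} scan. The error probabilities therefore multiply to about $1/T$, while the test lengths, which are proportional to $\ln g_r$, add up to a multiple of $\ln T$.

We take $g_r$ of order $(\log Kt)^{1/4}$. This is large enough to absorb the overhead of restarting the tests, and small enough to make overshooting the required sample size harmless. Comparing arms with a leader through the divergence is due to \citet{LR}. We choose the next leader by a two-level tournament in the spirit of \citet{AW}.

\paragraph{Paying for regret from a budget.}
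We attach an observable \emph{charge} to each pull of the second algorithm. The total charge bounds its regret up to $O(\sqrt{KT})$, and yet grows only like $H\ln T$. Whenever the total exceeds $\sqrt{Kt}$, the first algorithm takes over. This is related to regret balancing \citep{APP}.

\paragraph{Standard inequalities.}
We use Hoeffding's lemma, the Azuma--Hoeffding inequality, Ville's inequality, and Pinsker's inequality $\kl(x,y)\ge2(x-y)^2$. An average $\hat\mu_s$ of $s$ rewards with mean $\mu$ deviates by $x$ in a given direction with probability at most $e^{-2sx^2}$. For a difference of two independent such averages, the bound is $e^{-sx^2}$. For $\mu\ge\theta$ and $\beta>0$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\Pr\{\hat\mu_s<\theta,\ s\,\kl(\hat\mu_s,\theta)\ge\beta\}\le e^{-\beta}.
\end{equation}

\section{Algorithm for Worst-Case Regret}\label{sec:stair}

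\subsection{Algorithm and Regret Analysis}

\begin{framed}
\noindent\textbf{Algorithm 1: \Stair.} Set $\vartheta_0=0$. In phase $r=1,2,\dots$, let $h=2^{-r}$ and $N_r=2K4^r$.

\medskip\noindent\emph{Probe at level $\theta$.} Take the arms in turn. For each arm, set $z=0$ and pull it repeatedly, adding $\theta-X$ to $z$ for each reward $X$. Dismiss the arm when $z\ge2^r$. The probe stops and \emph{succeeds} once it has made $N_r$ pulls in all. It \emph{fails} if all $K$ arms are dismissed earlier.

\medskip\noindent\emph{Phase $r$.} Probe at level $\vartheta_{r-1}$. Keep probing, raising the level by $h$ after a success and lowering it by $h$ after a failure, until the phase has seen both outcomes. Let $\vartheta_r$ be the level of the last successful probe.
\end{framed}

\begin{theorem}\label{thm:stair}
\Stair\ uses $O(1)$ words and arm memory size $1$. On every instance and for every $T\ge1$, it incurs $R_T^*\le323\sqrt{KT}$.
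\end{theorem}

A probe at level $0$ always succeeds. A probe at level $1+h$ always fails, since each arm is dismissed within $4^r$ pulls. Hence every phase ends, and $\vartheta_r$ is a multiple of $h$ in $[0,1]$. Within a phase the levels are strictly monotone, the probe at $\vartheta_r$ succeeds, and the probe at $\vartheta_r+h$ fails. The next two lemmas are proved in Appendix~\ref{app:stair}.

\begin{lemma}\label{lem:probe}
Condition on the history before a probe at level $\theta$ in phase $r$.
\begin{itemize}
\item[(a)] The expected regret of the probe is at most $N_r(h+(\mu^*-\theta)_+)$.
\item[(b)] If $\theta=\mu^*+xh$ with $x\ge1$, it succeeds with probability at most $e^{-8(x-1)^2}$.
\item[(c)] If $\theta=\mu^*-xh$ with $x>0$, it fails with probability at most $e^{-8x}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:level}
Let $v_r=2^r(\vartheta_r-\mu^*)$. Then $(\E v_r^2)^{1/2}\le2.01$ for all $r\ge0$.
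\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Fix a phase $r$ and let $Q=2|v_{r-1}|+|v_r|$, so that $(\E Q^2)^{1/2}\le6.03$. The phase has at most $Q+2$ probes, all at levels at least $\mu^*-Qh$. Summing Lemma~\ref{lem:probe}(a) over the probes, its expected regret is at most
\[
N_rh\,\E[(Q+2)(Q+1)]\le57N_rh=114K2^r.
\]
Let $\ell=\min\{r:N_r\ge T\}$. Every phase contains a successful probe, so the first $T$ pulls lie in the first $\ell$ phases. If $\ell=1$, then $R_T^*\le T\le\sqrt{8KT}$. Otherwise $4^\ell<2T/K$, and $R_T^*\le228K2^\ell\le323\sqrt{KT}$.

The algorithm stores $r$, the level, one arm index, $z$, a pull count and the previous outcome. The level and $z$ are multiples of $2^{-r}$ of size $O(t)$, and $2^r=O(t)$. So each fits in $O(1)$ words.
\end{proof}

\subsection{Lower Bound on Memory}

The following is a finite-horizon form of the obstruction of \citet{CH}. It is proved in Appendix~\ref{app:stair} by the method of \citet{LeR}. \citet{ZH} give a related bound for Lipschitz bandits.

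\begin{proposition}\label{prop:lower}
Let $T\ge3$. Consider a randomised algorithm with $\sigma$ memory states, whose rules for choosing an arm and updating the state do not otherwise depend on time. On some Bernoulli instance it incurs $R_T^*\ge T/(81\sigma)$.
\end{proposition}

Thus (G1) requires $\frac12\log(T/K)-O(1)$ bits, which is of order $\log(KT)$ when $T\ge K^2$.

\section{Algorithm for Problem-Dependent Regret}\label{sec:chal}

Let $B=\lceil\log K\rceil$ and $n_1=1$. For $r\ge1$, define
\[
L_r=\log(Kn_r),\quad g_r=\lceil16L_r^{1/4}\rceil,\quad n_{r+1}=g_rn_r,\quad
\lambda_r=\ln g_r,\quad \eps_r=8\sqrt{\lambda_r/n_r}.
\]
The \emph{checkpoints} are the integers $\lceil2^{\sqrt k}\rceil$ for $k=0,1,2,\dots$. They include all powers of two, and the ratio of successive checkpoints tends to one. Let
\[
\beta_r(s)=\ln(4g_r)+4\ln(2+\log s).
\]

\begin{framed}
\noindent\textbf{Algorithm 2: \Chal.} The first leader is $c_1=1$. Phase $r=1,2,\dots$ is as follows.
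\begin{enumerate}
\item \emph{Calibration.} Pull $c_r$ a total of $n_r$ times, obtaining an average $\hat\mu$. Set $\theta_r=(\hat\mu-\eps_r)_+$.
\item Scan the arms $i=1,\dots,K$.
\begin{itemize}
\item \emph{Test.} If $i\ne c_r$, pull $i$ at most $n_r$ times. Stop and \emph{reject} it at the first checkpoint $s$ at which its average satisfies $\hat\mu_s<\theta_r$ and $s\,\kl(\hat\mu_s,\theta_r)\ge\beta_r(s)$.
\item \emph{Scoring.} If $i=c_r$ or $i$ was not rejected, then $i$ is a \emph{survivor}. Pull it $n_r$ more times, and call the average its score.
\item \emph{Playoff.} Successive survivors form blocks of size $B$; the last block closes at the end of the scan and may be smaller. When a nonempty block $J$ closes, pull its highest scorer $|J|n_r$ more times.
\end{itemize}
\item Let $c_{r+1}$ be the arm with the highest playoff average.
\end{enumerate}
Each calibration, test, scoring and playoff is a \emph{run}. Every average uses only the rewards of its own run. Ties go to the lowest index.
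\end{framed}

\begin{theorem}\label{thm:chal}
\Chal\ uses $O(1)$ words and arm memory size $4$. It satisfies (G2) and (G3) on every instance.
\end{theorem}

We first record some properties of the parameters. Since $L_r\ge1$ and $16\le g_r\le32L_r^{1/4}$, we have $L_r+4\le L_{r+1}\le16L_r$. It follows that
\begin{gather}
g_r\le g_{r+1}\le2g_r,\qquad \lambda_{r+1}\le\tfrac54\lambda_r,\qquad
g_r^{-1/2}\le\eps_{r+1}/\eps_r\le0.28,\qquad \eps_1>1,\label{eq:par1}\\
\max\{8r,\,B+6\}\le8L_r\le g_r^4,\qquad \beta_r(s)\le18\lambda_r\quad\text{for }s\le n_r.\label{eq:par2}
\end{gather}

Let $S_r$ be the set of survivors in phase $r$, and let $\tau_{i,r}$ be the length of the test of arm $i$ (zero for the leader). Define
\[
Z_{i,r}=\big((\theta_r-\mu_i)_+^2\,\tau_{i,r}-72\lambda_r\big)_+ .
\]
The lemmas of this section are proved in Appendix~\ref{app:chal}. The first describes a single test.

\begin{lemma}\label{lem:test}
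Condition on the history up to the end of the calibration in phase $r$. Let $i\ne c_r$ and $d=\theta_r-\mu_i$.
\begin{itemize}
\item[(a)] If $d\le0$, then $i$ is rejected with probability at most $1/(12g_r)$.
\item[(b)] If $d>0$, then $\Pr\{d^2\tau_{i,r}\ge y\}\le e^{-y/4}$ for $y\ge72\lambda_r$. For every $d$, $\E Z_{i,r}\le4g_r^{-18}$.
\item[(c)] Fix $\theta\in(\mu_i,1)$. If $\theta_r\ge\theta$, then $\E\tau_{i,r}\le(1+o(1))\lambda_r/\kl(\mu_i,\theta)$ as $r\to\infty$, where the $o(1)$ term is deterministic.
\end{itemize}
\end{lemma}

Next we control the leader and the benchmark together, through
\[
D_r=\mu^*-\min\{\theta_r,\mu_{c_r}\}\in[0,1].
\]
For a sub-optimal arm $i$, let $q_i=\min\{q:\eps_q\le\Delta_i/6\}$, so that $q_i\ge2$. For $q\ge q_i$, let $F^q_{i,r}$ be the sure event if $r<q$, and the event $\{D_r>3\eps_q\}\cup\{i\in S_r\}$ if $r\ge q$. The following lemma is where the weak tests multiply.

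\begin{lemma}\label{lem:leader}
\begin{itemize}
\item[(a)] Given any history before phase $r$, $\Pr\{a^*\notin S_r\}\le1/(4g_r)$.
\item[(b)] For $r\ge q\ge1$, $\Pr\{D_r>3\eps_q\}\le2\cdot2^{q-r}n_q/n_r$.
\item[(c)] For $r\ge q\ge q_i$, $\Pr\{F^q_{i,r}\}\le3\cdot2^{q-r}n_q/n_r$.
\end{itemize}
\end{lemma}

Outside $F^q_{i,r}$, arm $i$ is pulled in phase $r$ only during its test, and $\theta_r\ge\mu^*-3\eps_q\ge\mu_i+\Delta_i/2$. Therefore
\begin{equation}\label{eq:tau}
\tau_{i,r}\le288(\lambda_r+Z_{i,r})/\Delta_i^2\qquad\text{outside }F^q_{i,r}.
\end{equation}

\paragraph{Decomposition of $R_T^*$.}
For $T\ge K$, let $\ell=\min\{r:n_r\ge T\}$, so that $\ell\ge2$. The first $T$ pulls lie in the first $\ell$ phases. Since $n_{\ell-1}<T$ and $L_\ell\le16L_{\ell-1}\le32\log T$,
\begin{equation}\label{eq:ell}
B\le g_\ell^4\lesssim\ln T,\qquad \sum_{r\le\ell}\lambda_r=\ln n_{\ell+1}\le\ln T+2\lambda_\ell .
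\end{equation}
Let $p_i=\min\{q_i,\ell\}$. Then $\eps_{p_i-1}>\Delta_i/6$, which gives
\begin{equation}\label{eq:np}
n_{p_i}\le2304\,g_{p_i}\lambda_{p_i}/\Delta_i^2 .
\end{equation}

\begin{lemma}\label{lem:split}
Let $T\ge K$, and choose any $q=q(i)\ge q_i$ for each sub-optimal arm $i$. Then
\[
R_T^*\le\sum_{i:\Delta_i>0}\Big(28\Delta_i\,n_{\min\{q,\ell\}}+\frac{8B}{\Delta_i}
+\Delta_i\sum_{r\le\ell}\E\big[\tau_{i,r}\one\{\neg F^q_{i,r}\}\big]\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chal}]
Take $q=q_i$ in Lemma~\ref{lem:split}. By \eqref{eq:tau}--\eqref{eq:np} and $\E Z_{i,r}\le1$, each of the three terms for arm $i$ is $\lesssim\ln T/\Delta_i$. This is (G2).

Now fix $q\ge\max_iq_i$. The first two terms stay bounded as $T\to\infty$. To the third we apply Lemma~\ref{lem:test}(c) with $\theta=\mu^*-3\eps_q$, followed by \eqref{eq:ell}. This gives
\[
\limsup_{T\to\infty}\frac{R_T^*}{\ln T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kl(\mu_i,\mu^*-3\eps_q)}.
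\]
Letting $q\to\infty$ proves (G3).

The algorithm keeps records for the leader, the current arm, the best scorer of the open block, and the best playoff so far. Each average is stored as a pair of integers, from which $\theta_r$ can also be recomputed. In phase $r\ge2$ we have $n_{r-1}\le t$, so these integers and the $O(1)$ counters are polynomial in $Kt$.
\end{proof}

\section{Algorithm for All Three Guarantees}\label{sec:gate}

Call phase $r$ of \Chal\ \emph{quiet} if $r\ge3$ and $|S_{r-1}|=|S_{r-2}|=1$. In a quiet phase, pulls of the leader have charge zero. Any other pull, if it is the $s$-th of a run in phase $r$, has charge
\[
\min\big\{1,\ \sqrt{\lambda_r/s}+g_r\eps_r\big\},
\]
rounded up to an integer power of two. All charges are at most one.

\begin{framed}
\noindent\textbf{Algorithm 3: \Gate.} Keep one copy each of \Stair\ and \Chal. At time $t$, let \Chal\ make its next pull if its total charge so far is at most $\sqrt{Kt}$. Otherwise let \Stair\ make its next pull. Each copy sees only its own rewards.
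\end{framed}

\begin{theorem}\label{thm:gate}
\Gate\ uses $O(1)$ words and arm memory size $5$. It satisfies (G1) on every instance. It also satisfies (G2) and (G3) on every instance with a unique optimal arm.
\end{theorem}

The next two lemmas, proved in Appendix~\ref{app:gate}, concern \Chal\ run alone. Let $w_t$ be the charge of its $t$-th pull, and let $W_T=\sum_{t\le T}w_t$. The first lemma says that the charges cover the regret, and the second that they are not excessive.

\begin{lemma}\label{lem:cover}
Let $V_T=\sum_{t\le T}(\Delta_{a_t}-9w_t)_+$. On every instance, $\E V_T\lesssim\sqrt{KT}$ for all $T\ge1$.
\end{lemma}

\begin{lemma}\label{lem:charge}
Suppose that the optimal arm is unique. There are an absolute constant $C$ and a nonnegative, nondecreasing sequence of random variables $Y_T$ such that, for $T\ge K$,
\[
W_T\le CH\ln T+Y_T\qquad\text{and}\qquad \E Y_T\le CH\ln T.
\]
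Moreover, $Y_\infty=\lim_TY_T$ has finite expectation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
We may generate a run of \Gate\ by interleaving two independent infinite runs, one of each algorithm. Let $m$ be the number of the first $T$ pulls that go to \Stair. It is determined by the run of \Chal, and so is independent of the run of \Stair. By Theorem~\ref{thm:stair}, \Stair\ contributes at most $323\,\E\sqrt{Km}$ to $R_T^*$.

The switching rule gives $W_{T-m}\le\sqrt{KT}+1$. So \Chal\ contributes at most $9(\sqrt{KT}+1)+\E V_T$. Since $m\le T$, Lemma~\ref{lem:cover} proves (G1).

Now let the optimal arm be unique. The contribution of \Chal\ is at most its regret over $T$ pulls of its own, which obeys (G2) and (G3). If $m\ge1$, let $t\in[m,T]$ be the time of the last pull by \Stair. Then
\[
\sqrt{Km}\le\sqrt{Kt}<W_t\le W_T,
\]
and Lemma~\ref{lem:charge} proves (G2).

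For (G3), choose a constant $C'\ge0$, depending on the instance, such that $CH\ln s\le\frac12\sqrt{Ks}+C'$ for all $s\ge1$. Either $t<K$, or $\sqrt{Kt}<W_t\le\frac12\sqrt{Kt}+C'+Y_\infty$. In both cases $\sqrt{Km}\le K+2C'+2Y_\infty$. So the contribution of \Stair\ is bounded uniformly in $T$, and (G3) follows.

Besides the two copies, we store $t$, a few flags to recognise quiet phases, and the total charge. Up to phase $r$, every nonzero charge is a power of two in $[n_r^{-1/2},1]$. So the total fits in $O(1)$ words.
\end{proof}

\section{Conclusion}

On finite bandit instances, a constant number of words is enough for the optimal worst-case order, the finite-time bound of \textsc{UCB1}, and the Lai--Robbins constant, all without knowledge of the horizon. The results are theoretical: the finite-time constants are large, and we have not tuned them or run experiments.

Uniqueness of the optimal arm is used only to obtain all three guarantees from one algorithm. Whether it can be dropped there remains open. It would also be interesting to adapt the probes of \Stair\ to quantile regret on infinite instances.

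\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2020)]{APP} Abbasi-Yadkori, Y., Pacchiano, A., and Phan, M. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
\bibitem[Agarwal et~al.(2022)]{AKP} Agarwal, A., Khanna, S., and Patil, P. A sharp memory-regret trade-off for multi-pass streaming bandits. In \emph{Proc.\ COLT}, 2022.
\bibitem[Agrawal and Goyal(2012)]{AG} Agrawal, S. and Goyal, N. Analysis of Thompson sampling for the multi-armed bandit problem. In \emph{Proc.\ COLT}, 2012.
\bibitem[Assadi and Wang(2020)]{AW} Assadi, S. and Wang, C. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In \emph{Proc.\ STOC}, 2020.
\bibitem[Audibert and Bubeck(2009)]{AB} Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In \emph{Proc.\ COLT}, 2009.
\bibitem[Auer et~al.(2002a)]{ACF} Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.
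\bibitem[Auer et~al.(2002b)]{ACFS} Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. The nonstochastic multiarmed bandit problem. \emph{SIAM J.\ Comput.}, 32, 2002.
\bibitem[Cover(1968)]{Cover} Cover, T.~M. A note on the two-armed bandit problem with finite memory. \emph{Information and Control}, 12, 1968.
\bibitem[Cover and Hellman(1970)]{CH} Cover, T.~M. and Hellman, M.~E. The two-armed-bandit problem with time-invariant finite memory. \emph{IEEE Trans.\ Inf.\ Theory}, 16, 1970.
\bibitem[Dixon and Mood(1948)]{DM} Dixon, W.~J. and Mood, A.~M. A method for obtaining and analyzing sensitivity data. \emph{J.\ Amer.\ Statist.\ Assoc.}, 43, 1948.
\bibitem[Garivier and Capp\'e(2011)]{GC} Garivier, A. and Capp\'e, O. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{Proc.\ COLT}, 2011.
\bibitem[He et~al.(2024)]{HYZ} He, Y., Ye, Z., and Zhang, C. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752, 2024.
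\bibitem[Huang et~al.(2026)]{HLZH} Huang, R., Lyu, Z., Zhu, X., and Huang, Z. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
\bibitem[Kesten(1958)]{Kesten} Kesten, H. Accelerated stochastic approximation. \emph{Ann.\ Math.\ Statist.}, 29, 1958.
\bibitem[Lai and Robbins(1985)]{LR} Lai, T.~L. and Robbins, H. Asymptotically efficient adaptive allocation rules. \emph{Adv.\ Appl.\ Math.}, 6, 1985.
\bibitem[Lattimore(2018)]{Lat} Lattimore, T. Refining the confidence level for optimistic bandit strategies. \emph{JMLR}, 19, 2018.
\bibitem[Leighton and Rivest(1986)]{LeR} Leighton, F.~T. and Rivest, R.~L. Estimating a probability using finite memory. \emph{IEEE Trans.\ Inf.\ Theory}, 32, 1986.
\bibitem[Li et~al.(2023)]{LZWL} Li, S., Zhang, L., Wang, J., and Li, X.-Y. Tight memory-regret lower bounds for streaming bandits. arXiv:2306.07903, 2023.
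\bibitem[Liau et~al.(2018)]{LPSY} Liau, D., Price, E., Song, Z., and Yang, G. Stochastic multi-armed bandits in constant space. In \emph{Proc.\ AISTATS}, 2018. arXiv:1712.09007.
\bibitem[Liu and Halpern(2020)]{LH} Liu, X. and Halpern, J.~Y. Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits. arXiv:2006.16950, 2020.
\bibitem[M\'enard and Garivier(2017)]{MG} M\'enard, P. and Garivier, A. A minimax and asymptotically optimal algorithm for stochastic bandits. In \emph{Proc.\ ALT}, 2017.
\bibitem[Rathod(2021)]{Rathod} Rathod, S. On reducing the order of arm-passes bandit streaming algorithms under memory bottleneck. arXiv:2112.06130, 2021.
\bibitem[Roy Chaudhuri and Kalyanakrishnan(2019)]{RK} Roy Chaudhuri, A. and Kalyanakrishnan, S. Regret minimisation in multi-armed bandits using bounded arm memory. arXiv:1901.08387, 2019. Also in \emph{Proc.\ AAAI}, 2020.
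\bibitem[Zhu and Huang(2025)]{ZH} Zhu, X. and Huang, Z. Lipschitz bandits in optimal space. In \emph{Proc.\ ICLR}, 2025.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:stair}}\label{app:stair}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Each pull adds at most $3/2$ to $z$, so $z$ never exceeds $2^r+3/2\le2^{r+1}$. Summing over the arms, the rewards $X_t$ of the probe satisfy
\begin{equation}\label{eq:deficit}
\sum_t(\theta-X_t)\le K2^{r+1}=N_rh.
\end{equation}

(a) The probe has at most $N_r$ pulls. By optional stopping, its expected regret equals $\E\sum_t(\mu^*-X_t)$. Write $\mu^*-X_t=(\mu^*-\theta)+(\theta-X_t)$ and use \eqref{eq:deficit}.

(b) On success, \eqref{eq:deficit} gives $\sum_t(X_t-\mu_{a_t})\ge N_r(x-1)h$. The summands are martingale differences, each confined to an interval of length one. By the Azuma--Hoeffding inequality, the probability is at most $\exp(-2N_r(x-1)^2h^2)=e^{-4K(x-1)^2}$, and $K\ge2$.

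(c) Failure requires $a^*$ to be dismissed. Let $\eta=8xh$. For a reward $X$ of $a^*$, Hoeffding's lemma gives $\E e^{\eta(\theta-X)}\le e^{-\eta xh+\eta^2/8}=1$. So $e^{\eta z}$ is a supermartingale while $a^*$ is pulled. By Ville's inequality, $z$ reaches $2^r$ with probability at most $e^{-\eta2^r}=e^{-8x}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
We have $|v_0|\le1$. For $r\ge1$, the possible values of $v_r$ are spaced one apart. The event $v_r=x$ requires a success at level $\mu^*+xh$ and a failure at level $\mu^*+(x+1)h$. Each level is probed at most once in the phase. Hence Lemma~\ref{lem:probe}(b),(c) give $\Pr\{v_r=x\}\le e^{-8(|x|-1)}$ whenever $|x|\ge2$. Therefore
\[
\E v_r^2\le4+2\sum_{k\ge2}(k+1)^2e^{-8(k-1)}<4.01.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\eta=1/(8\sigma)$ and $\gamma=2/T$. In instance $j\in\{1,2\}$, arm $j$ has mean $\frac12+\eta$ and all other arms have mean $\frac12$. Consider the Markov chain on memory states that restarts the algorithm with probability $\gamma$, and otherwise makes one pull and updates the state. The reachable states are the same in both instances, and on them the chain is irreducible. Its stationary law is the mixture over $t\ge0$, with weights $\gamma(1-\gamma)^t$, of the laws of the algorithm's state after $t$ pulls.

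Corresponding transition probabilities in the two instances differ by a factor of at most $(1-2\eta)^{-1}$. The Markov chain tree theorem \citep{LeR} states that the stationary probability of a state is proportional to the sum, over spanning trees directed towards it, of the product of the transition probabilities in the tree. Each tree has fewer than $\sigma$ edges. So the two stationary laws differ by a factor of at most $(1-2\eta)^{-2\sigma}\le2$.

Let $f_j$ be the stationary probability, in instance $j$, that the algorithm chooses an arm other than $j$. Then $f_1\ge(1-f_2)/2$, so $f_j\ge1/3$ for some $j$. In that instance,
\[
\tfrac13\le\sum_{t\ge0}\gamma(1-\gamma)^t\Pr\{a_{t+1}\ne j\}\le\gamma R_T^*/\eta+e^{-2},
\]
which gives $R_T^*\ge T/(81\sigma)$.
\end{proof}

\section{Proofs from Section~\ref{sec:chal}}\label{app:chal}

We regard the rewards for each phase, arm and type of run as drawn in advance, independently. The set $S_r$ and its blocks depend only on $c_r$ and on the calibration and test rewards of phase $r$. Conditioning on these leaves the law of the scoring and playoff rewards unchanged.

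\begin{proof}[Proof of Lemma~\ref{lem:test}]
(a) By \eqref{eq:chernoff} and a union bound over checkpoints, the probability is at most
\[
\frac1{4g_r}\sum_{k\ge0}(2+\sqrt k)^{-4}\le\frac1{4g_r}\sum_{k\ge0}(4+k)^{-2}\le\frac1{12g_r}.
\]

(b) Choose a power of two $s$ with $y/(2d^2)\le s<y/d^2$. If $d^2\tau_{i,r}\ge y$, then $s<n_r$ and the arm passed checkpoint $s$. Had $\hat\mu_s$ been at most $\mu_i+d/2$, Pinsker's inequality and \eqref{eq:par2} would give
\[
s\,\kl(\hat\mu_s,\theta_r)\ge sd^2/2\ge y/4\ge\beta_r(s),
\]
and the arm would have been rejected. So $\hat\mu_s>\mu_i+d/2$, which has probability at most $e^{-sd^2/2}\le e^{-y/4}$. Integrating over $y\ge72\lambda_r$ bounds $\E Z_{i,r}$. If $d\le0$, then $Z_{i,r}=0$.

(c) Fix $x\in(\mu_i,\theta)$. Let $m_r$ be the least checkpoint such that $s\,\kl(x,\theta)\ge\beta_r(s)$ for all $s\ge m_r$. Since $\lambda_r\to\infty$ and successive checkpoints have ratio tending to one, $m_r\sim\lambda_r/\kl(x,\theta)$. Passing a checkpoint $s\ge m_r$ requires $\hat\mu_s>x$, and the next checkpoint is at most $2s$. Hence
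\[
\E\tau_{i,r}\le m_r+\sum_{s\ge1}s\,e^{-2s(x-\mu_i)^2}.
\]
The series is finite and does not depend on $r$. Divide by $\lambda_r$, let $r\to\infty$, and then let $x\downarrow\mu_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
For (a), we have $\Pr\{\theta_r>\mu^*\}\le e^{-2n_r\eps_r^2}=g_r^{-128}$. Adding the bound of Lemma~\ref{lem:test}(a) proves the claim. We prove (b) and (c) in three steps.

\paragraph{Step 1: one tournament.}
Let $j$ be a survivor of highest mean, and let $\xi_r=\mu_j-\mu_{c_{r+1}}$. We claim that
\begin{equation}\label{eq:xi}
\Pr\{\xi_r>y\}\le e^{-n_ry^2/16}\qquad\text{for }y\ge\eps_r.
\end{equation}
Condition on $S_r$, and put $\phi=e^{-n_ry^2/8}$, so that $\phi\le g_r^{-8}$. The winner of the block containing $j$ has mean below $\mu_j-y/2$ with probability at most $Be^{-n_ry^2/4}\le B\phi$.

Given the winners, the playoff average of a block $J$ misses its mean by more than $y/4$ with probability at most $2\phi^{|J|}$. There are at most $K\le2^B$ full blocks and at most one other. So these probabilities sum to at most $2(2\phi)^B+2\phi\le6\phi$.

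If none of these events occurs, then $\xi_r\le y$. Finally, $(B+6)\phi\le g_r^4\phi\le\sqrt\phi$ by \eqref{eq:par2}, which proves \eqref{eq:xi}.

\paragraph{Step 2: successive phases.}
Fix $q$. For $r\ge q$, define
\[
y_r=2^{q-r}\eps_q,\qquad x_r=\sum_{u=q}^{r-1}y_u,\qquad
\pi_r=\prod_{u=q}^{r-1}\frac1{4g_u}=4^{q-r}\frac{n_q}{n_r}.
\]
By \eqref{eq:par1}, $y_r\ge\eps_r$ and $\ln(4g_u)\le\frac32\lambda_u\le\frac32\lambda_q2^{u-q}$ for $u\ge q$. Also $n_r\ge16^{r-q}n_q$. Hence
\begin{equation}\label{eq:pi}
\frac{n_ry_r^2}{16}\ge4\lambda_q4^{r-q}\ge\sum_{u=q}^r\ln(4g_u),
\qquad\text{that is,}\qquad e^{-n_ry_r^2/16}\le\pi_{r+1}.
\end{equation}
The leader always survives, so $\Delta_{c_{r+1}}\le\xi_r+\Delta_{c_r}\one\{a^*\notin S_r\}$. By (a), \eqref{eq:xi} and \eqref{eq:pi},
\[
\Pr\{\Delta_{c_{r+1}}>x_{r+1}\}\le\pi_{r+1}+\frac1{4g_r}\Pr\{\Delta_{c_r}>x_r\}.
\]
Since $\pi_q=1$, induction gives $\Pr\{\Delta_{c_r}>x_r\}\le(r-q+1)\pi_r$.

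The calibration average is below $\mu_{c_r}-y_r$ with probability at most $e^{-2n_ry_r^2}\le\pi_r$. Outside these two events, $D_r\le x_r+y_r+\eps_r\le3\eps_q$. As $r-q+2\le2\cdot2^{r-q}$, part (b) follows.

\paragraph{Step 3: survival of a sub-optimal arm.}
Suppose that $r\ge q\ge q_i$ and $D_r\le3\eps_q$. Then $i\ne c_r$, and $d=\theta_r-\mu_i\ge3\eps_q\ge3y_r$. In particular $d^2n_r\ge72\lambda_r$. Survival requires $\tau_{i,r}=n_r$. By Lemma~\ref{lem:test}(b) and \eqref{eq:pi}, it has conditional probability at most $e^{-d^2n_r/4}\le\pi_r$. Adding (b) proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We bound the regret of the first $\ell$ complete phases. Lemma~\ref{lem:leader}(c) and $n_{r+1}\ge16n_r$ give
\begin{equation}\label{eq:bad}
\sum_{r\le\ell}n_r\Pr\{F^q_{i,r}\}\le7n_{\min\{q,\ell\}}.
\end{equation}
Leave the playoffs aside at first. In phase $r$, a sub-optimal arm $i$ is then pulled at most $2n_r$ times on $F^q_{i,r}$, and $\tau_{i,r}$ times otherwise. This accounts for the last term of the lemma and for half of the first.

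Now condition on $S_r$, and consider a block $J$ with best arm $j$. An arm $i\in J$ with $\Delta_i>2\Delta_j$ has $\mu_j-\mu_i>\Delta_i/2$, so it wins the block with probability at most $e^{-n_r\Delta_i^2/4}$. The expected regret of the playoff is therefore at most
\[
|J|n_r\Big(2\Delta_j+\sum_{i\in J}\Delta_ie^{-n_r\Delta_i^2/4}\Big)
\le\sum_{i\in J}\big(2n_r\Delta_i+Bn_r\Delta_ie^{-n_r\Delta_i^2/4}\big).
\]
Sum over blocks and phases. Since $i\in S_r$ implies $F^q_{i,r}$, inequality \eqref{eq:bad} turns the first summand into the other half of the first term. For the second summand, put $n_0=0$ and use $n_r\le2(n_r-n_{r-1})$ to get
\[
\sum_{r\ge1}n_re^{-n_r\Delta_i^2/4}\le2\int_0^\infty e^{-x\Delta_i^2/4}\,dx=\frac8{\Delta_i^2}.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:gate}}\label{app:gate}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Define
\[
U_r=D_r\one\{D_r>3g_r\eps_r\}+3g_r\eps_r\one\{\text{phase $r$ is quiet and }\Delta_{c_r}>0\}.
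\]
Then $\Delta_{c_r}\le D_r\le3g_r\eps_r+U_r$ always, and $\Delta_{c_r}\le U_r$ in a quiet phase.

\paragraph{Step 1: single pulls.}
A pull of charge one contributes nothing to $V_T$, so we may ignore the cap in the definition of the charge. By the inequalities above, each pull of the leader in phase $r$ contributes at most $U_r$. For any other arm $i$, the definition of $Z_{i,r}$ gives
\[
\Delta_i\le D_r+(\theta_r-\mu_i)_+\le3g_r\eps_r+U_r+9\sqrt{\lambda_r/\tau_{i,r}}+\sqrt{Z_{i,r}/\tau_{i,r}}.
\]
At the $s$-th pull of its test, $s\le\tau_{i,r}$. If the arm is pulled after its test, then $\tau_{i,r}=n_r$, so $9\sqrt{\lambda_r/\tau_{i,r}}\le g_r\eps_r$. In either case the pull contributes at most $U_r+\sqrt{Z_{i,r}/\tau_{i,r}}$.

Such an arm is pulled at most $(B+2)\tau_{i,r}$ times in the phase, and the phase has at most $3Kn_r$ pulls. Applying the Cauchy--Schwarz inequality over the first $T$ pulls,
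\begin{equation}\label{eq:V}
V_T\le\sum_{r\ge1}U_r\min\{T,3Kn_r\}+\Big(T\sum_{r\ge1}\sum_{i=1}^K(B+2)Z_{i,r}\Big)^{1/2}.
\end{equation}
By Lemma~\ref{lem:test}(b) and \eqref{eq:par2}, $(B+2)\E Z_{i,r}\le4g_r^{-14}\le r^{-2}$. So the last term has expectation at most $\sqrt{2KT}$.

\paragraph{Step 2: the mean of $U_r$.}
By \eqref{eq:par1}, $g_r\eps_r>1$ for $r\le2$, so $U_1=U_2=0$. Let $r\ge3$. Then $g_r\eps_r\ge\eps_{r-2}$, and for $2\le q\le r-2$,
\[
\eps_{q-1}n_q=8\sqrt{\lambda_{q-1}g_{q-1}n_q}\le8\sqrt{n_{q+2}}\le8\sqrt{n_r}.
\]
Since $D_r<3\eps_1$, Lemma~\ref{lem:leader}(b) bounds the mean of the first term of $U_r$ by
\[
\sum_{q=2}^{r-2}3\eps_{q-1}\Pr\{D_r>3\eps_q\}\le\sum_{q=2}^{r-2}\frac{48\cdot2^{q-r}}{\sqrt{n_r}}\le\frac{24}{\sqrt{n_r}}.
\]
If phase $r$ is quiet, then $S_{r-2}=S_{r-1}=\{c_r\}$. If also $\Delta_{c_r}>0$, then $a^*$ was rejected in both of those phases. By Lemma~\ref{lem:leader}(a), this has probability at most $1/(16g_{r-1}g_{r-2})\le1/(2g_r^2)$. So the second term of $U_r$ has mean at most $3\eps_r/(2g_r)\le3/\sqrt{n_r}$.

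Thus $\E U_r\le27/\sqrt{n_r}$. Take expectations in the first sum of \eqref{eq:V}, and split it according to whether $n_r\le T/K$. Each part is dominated by a geometric series with sum $\lesssim\sqrt{KT}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Write $F_{i,r}=F^{q_i}_{i,r}$ and $\kappa_r=3g_r\eps_rn_r=24g_r\sqrt{\lambda_rn_r}$.

\paragraph{Step 1: a bound for each phase.}
A run of length $m$ in phase $r$ is charged at most
\begin{equation}\label{eq:run}
4\sqrt{\lambda_rm}+2g_r\eps_rm .
\end{equation}
If $m\le kn_r$ for an integer $k\ge1$, this is at most $k\kappa_r$.

Call the test of an arm $i\ne a^*$ in phase $r$ \emph{regular} if $F_{i,r}$ does not occur; this requires $r\ge q_i$. By \eqref{eq:tau} and \eqref{eq:run}, a regular test is charged at most
\[
\frac{576(\lambda_r+Z_{i,r})}{\Delta_i}\Big(1+\frac{g_r\eps_r}{\Delta_i}\Big).
\]
Let $k_r$ be the number of arms $i\ne a^*$ for which $F_{i,r}$ occurs, with $k_r=0$ for $r\le0$. Then $|S_r|\le k_r+1$. The other runs of phase $r$ are the calibration, at most $k_r+1$ tests, the scorings and the playoffs. Together they are charged at most $(3k_r+4)\kappa_r$.

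Suppose that $k_r=k_{r-1}=k_{r-2}=0$. Since $k_1\ge1$, we have $r\ge4$, and $S_{r-2}=S_{r-1}=S_r=\{a^*\}$. The phase is then quiet, and all these other runs pull the leader at no charge. In every case, therefore, they are charged at most $7(k_r+k_{r-1}+k_{r-2})\kappa_r$.

Summing over the first $\ell$ phases gives $W_T\le576H\sum_{r\le\ell}\lambda_r+Y_T$, where
\[
Y_T=\sum_{i\ne a^*}\bigg[21\sum_{r\le\ell}\kappa_{r+2}\one\{F_{i,r}\}
+\frac{576}{\Delta_i}\sum_{r=q_i}^{\ell}\Big(Z_{i,r}+(\lambda_r+Z_{i,r})\frac{g_r\eps_r}{\Delta_i}\Big)\bigg].
\]
This sequence is nonnegative and nondecreasing, and $\sum_{r\le\ell}\lambda_r\lesssim\ln T$ by \eqref{eq:ell}.

\paragraph{Step 2: the mean of $Y_T$.}
Fix $i\ne a^*$ and write $p=p_i$. By \eqref{eq:par1}, $\kappa_{r+2}\lesssim b_r$, where $b_r=g_r^2\sqrt{\lambda_rn_r}$. The sequence $b_r$ grows by a factor of at least $4$ per phase. For $r\ge q_i$, Lemma~\ref{lem:leader}(c) gives
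\[
b_r\Pr\{F_{i,r}\}\le3b_r2^{q_i-r}n_{q_i}/n_r .
\]
The right side is proportional to $g_r^2\eps_r2^{-r}$, so its successive ratios are at most $0.56$. Hence the first inner sum has mean $\lesssim b_p$, and $b_p\lesssim g_p^4/\Delta_i$ by \eqref{eq:np}.

The second inner sum is empty unless $p=q_i$, in which case $\eps_p\le\Delta_i$. We have $\sum_r\E Z_{i,r}\lesssim1$, and the successive ratios of $\lambda_rg_r\eps_r$ are at most $0.7$. So this sum has mean $\lesssim\lambda_pg_p\le g_p^4$. Altogether,
\[
\E Y_T\lesssim\sum_{i\ne a^*}\frac{g_{p_i}^4}{\Delta_i}.
\]
Using $p_i\le\ell$ and \eqref{eq:ell}, we obtain $\E Y_T\lesssim H\ln T$. Using $p_i\le q_i$ instead, we obtain a bound that does not depend on $T$. Monotone convergence then gives $\E Y_\infty<\infty$.
\end{proof}

\end{document}
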